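# Volume contraction and chaos in a one-layer recurrent neural network for time-varying fractional programming and dynamic portfolio optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which maps from initial to final state the one-layer recurrent neural network of Liu, Guo and Wang can produce when its pseudoconvex objective changes with time. Objectives are smooth, initial states are feasible, and the gains exceed the usual bounds. For a convex numerator over a fixed positive affine denominator $q$, the network never increases the volume with density $q^2$. If $q$ is nonconstant on a feasible set of dimension at least two, the converse holds. A smooth embedding of a convex open subset of the feasible set into its interior is a locally uniform limit of such maps exactly when it preserves orientation and does not increase this volume. Periodic inputs can then produce chaos and arbitrarily many stable periodic responses. In the portfolio model with two securities, trajectories whose expected return exceeds the target by a fixed margin always approach each other. With three or more securities, and for every positive definite covariance matrix, some periodic returns make such trajectories chaotic.

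**Keywords:** Recurrent neural networks; Pseudoconvex optimization; Fractional programming; Time-varying optimization; Chaos

## 1. Introduction

Recurrent neural networks are attractive for optimization because they can keep running while the data change. Their convergence theory, however, is usually developed for constant data.

For pseudoconvex problems, Hu and Wang (2006) analyzed the projection network. Liu, Guo, and Wang (2012) introduced a one-layer network with hard-limiting activations for equality and bound constraints, and Bian, Ma, Qin, and Xue (2018) treated general convex constraints. The main examples of Liu et al. (2012) are ratios. Their application is a portfolio model in which the covariance matrix is fixed and the expected returns oscillate. Thus the numerator moves and the denominator does not, while their theorems concern each frozen problem.

For convex objectives, time variation is well understood. Two gradient trajectories driven by the same input never move apart (Brezis, 1973), and strong contraction gives tracking bounds (Davydov, Centorrino, Gokhale, Russo, & Bullo, 2023). For general nonconvex objectives, spurious trajectories can occur (Fattahi et al., 2023). Fractional objectives lie between these classes. This suggests the following question: *if only the numerator varies, what can the network do to its initial state, and must it eventually forget that state?*

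The closest methods come from control theory on groups of diffeomorphisms. Agrachev and Sarychev (2022) approximated diffeomorphisms with finitely many controls, and Agrachev and Kazandjian (2026) studied the volume-preserving case. Gradient fields of unrestricted potentials generate all vector fields and a dense group of diffeomorphisms (Kazandjian, Mohsen, & Pozzoli, 2026; Abdelgalil & Georgiou, 2026). Here the numerator must be convex, so the flows generally cannot be reversed and the attainable maps form only a semigroup. To our knowledge, this semigroup has not been studied.

For a nonconstant affine denominator in dimension at least two, we determine the smooth embeddings in its closure. They are described by a single condition on the Jacobian. For the portfolio model, whose denominator is not affine, we show that three is the exact number of securities at which forgetting can fail among trajectories that stay uniformly above the target return.

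Section 2 collects the tools, and Section 3 describes the model. Section 4 proves the volume inequality, its converse and their consequences. Section 5 gives two examples, Section 6 treats portfolios, and Section 7 concludes.

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be open and convex. Smooth functions, maps and vector fields carry the topology of uniform convergence of all derivatives on compact sets. The flow of a field $X$ within $\Omega$ is written $e^{tX}$.

### 2.1. Weighted volume

For a smooth function $q>0$, put

$$\operatorname{vol}_q(E)=\int_E q^2\,dx,\qquad J_q\Psi=\Big(\frac{q\circ\Psi}{q}\Big)^2\det D\Psi,\qquad \operatorname{div}_qY=\frac{\operatorname{div}(q^2Y)}{q^2}.$$

If $\theta_t$ is the flow of a time-dependent field $Y_t$, Liouville's formula gives

$$\partial_t\log J_q\theta_t=(\operatorname{div}_qY_t)\circ\theta_t. \tag{1}$$

The pointwise form of Green's identity is

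$$\operatorname{div}_q\nabla\frac wq=\frac{q\Delta w-w\Delta q}{q^2}. \tag{2}$$

For $\hat x\in\Omega$, the operator $\operatorname{div}_q$ has the continuous linear right inverse

$$(\mathcal Ih)(x)=\frac{x-\hat x}{q(x)^2}\int_0^1s^{d-1}(q^2h)\big(\hat x+s(x-\hat x)\big)\,ds.$$

We call $Y$ *solenoidal* if $\operatorname{div}_qY=0$, and write $H_{ij}(P)=(\partial_jP)\partial_i-(\partial_iP)\partial_j$.

**Lemma 1.** *Let $d\ge2$. Let $Y$ be a smooth field on an open set $O\subset\Omega$ diffeomorphic to a convex set, and let $K\subset O$ be compact. If $Y$ is solenoidal, it agrees on $K$ with a compactly supported solenoidal field on $\Omega$. If $\operatorname{div}_qY\le0$, it agrees on $K$ with a field on $\Omega$ satisfying the same inequality.*

**Proof.** In the first case, the Poincaré lemma gives $q^2Y=\sum H_{ij}(P_{ij})$. Multiply the $P_{ij}$ by a cutoff function.

In the second case, choose a neighborhood $O'$ of $K$ that is relatively compact in $O$ and diffeomorphic to a convex set. Choose a smooth $h\ge0$ on $\Omega$ equal to $-\operatorname{div}_qY$ on $O'$. Apply the first case to $Y+\mathcal Ih$ on $O'$, and subtract $\mathcal Ih$. □

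### 2.2. Isotopies

The next lemma combines the disc and isotopy extension theorems (Hirsch, 1976, Chapter 8) with the construction of Moser (1965).

**Lemma 2.** *(i) Let $U\subset\Omega$ be open and convex, and let $\Psi:U\to\Omega$ be an orientation-preserving smooth embedding. On any given compact subset of $U$, we have $\Psi=\chi_1$ for a smooth compactly supported isotopy $\chi_t$ of $\Omega$ with $\chi_0=\mathrm{id}$.*

*(ii) Let $j>0$ be smooth, with $j-1$ compactly supported and $\int(j-1)q^2dx=0$. There is a compactly supported diffeomorphism $\mathcal M[j]$ of $\Omega$ with $J_q\mathcal M[j]=j$. For functions equal to one outside a common compact set, it can be chosen to depend smoothly on parameters, with $\mathcal M[1]=\mathrm{id}$.*

### 2.3. Products of flows

For a family $\mathcal A$ of smooth fields on $\Omega$, let $\mathcal R(\mathcal A)$ consist of the smooth maps from open subsets of $\Omega$ into $\Omega$ that are limits of finite compositions of maps $e^{tX}$, with $X\in\mathcal A$ and $t\ge0$. The approximations on a compact set need only be defined near that set. Put

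$$\mathcal W(\mathcal A)=\{Y:e^{tY}\in\mathcal R(\mathcal A)\text{ for all }t\ge0\}.$$

The following is a form of the Lie saturation technique (Jurdjevic, 1997).

**Lemma 3.** *(i) $\mathcal W=\mathcal W(\mathcal A)$ is a closed convex cone, and $\mathcal W\cap(-\mathcal W)$ is a Lie algebra.*

*(ii) If $Z\in\mathcal W\cap(-\mathcal W)$ has compact support, then $(e^Z)_*\mathcal W=\mathcal W$.*

*(iii) Let $\theta_t$, $0\le t\le1$, be the flow on an open set $V$ of a smooth field $Y_t$. Suppose that, for each $t$, the field $Y_t$ agrees on each compact subset of $\theta_t(V)$ with some member of $\mathcal W$. Then $\theta_1|_V\in\mathcal R(\mathcal A)$.*

**Proof.** The class $\mathcal R(\mathcal A)$ is closed under compositions and limits. Part (i) follows from continuous dependence on the field and the Trotter and commutator product formulas. These formulas converge with all derivatives, as one sees by applying them to the prolonged fields on jet spaces. Part (ii) follows by forming $e^Z\circ e^{tY}\circ e^{-Z}$.

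For (iii), take a compact $K\subset V$ and a compact neighborhood $K'\subset V$ of $K$. Freeze $Y_t$ at the points $t_i$ of a fine partition. The resulting products converge to $\theta_1$. During step $i$, trajectories from $K$ remain in the interior of $\theta_{t_i}(K')$, where $Y_{t_i}$ can be replaced by a member of $\mathcal W$. □

## 3. Problem formulation and model description

Consider the time-varying program

$$\text{minimize } f(t,x)=\frac{w(t,x)}{q(x)}\qquad\text{over }\ \mathcal S=\{x\in\mathbb R^n:Ax=b,\ u\le x\le v\}, \tag{3}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $q>0$ on $\mathcal S$. The network of Liu et al. (2012) is

$$\epsilon\dot x\in-\partial_xf(t,x)-\mu\, g_{[u,v]}(x)-\sigma A^Tg_0(Ax-b). \tag{4}$$

Here $g_{[u,v]}$ is the subdifferential of $\sum_i\operatorname{dist}(x_i,[u_i,v_i])$, and $g_0$ is that of $\|\cdot\|_1$. The last term is absent when $m=0$. Two assumptions are in force throughout.

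**Assumption 1.** Some $\hat x$ satisfies $A\hat x=b$ and $\omega:=\min_i\{v_i-\hat x_i,\hat x_i-u_i\}>0$. The box $[u,v]$ lies in the ball of radius $r_0$ about $\hat x$.

**Assumption 2.** The functions $w$ and $q$ are smooth in $x$ near $\mathcal S$, and $w$ and its $x$-derivatives are piecewise continuous in $t$, uniformly in $x$. For a bound $l$ on $\|\partial_xf\|_2$ over $\mathcal S$ and all $t$,

$$\mu>r_0l/\omega,\qquad \sigma>(l+\sqrt n\,\mu)/\sqrt{\lambda_{\min}(AA^T)}.$$

These are the gain bounds of Liu et al. (2012). The multiplier estimate below also follows their argument.

**Lemma 4.** *The solution of (4) from any point of $\mathcal S$ is unique and solves*

$$\epsilon\dot x\in-\partial_xf(t,x)-N_{\mathcal S}(x), \tag{5}$$

*where $N_{\mathcal S}$ is the normal cone.*

**Proof.** Inclusion (5) is a Lipschitz perturbation of a maximal monotone inclusion, so it has a solution in $\mathcal S$ (Brezis, 1973). Put $\nu=-\partial_xf-\epsilon\dot x$. For almost every $t$, both $\dot x$ and $-\dot x$ are tangent to $\mathcal S$. Hence $\nu\perp\dot x$ and $\|\nu\|_2\le l$.

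Write $\nu=A^T\gamma+\xi$ with $\xi\in N_{[u,v]}(x)$. Then

$$\omega\|\xi\|_1\le\xi^T(x-\hat x)=\nu^T(x-\hat x)\le r_0l.$$

Thus $\|\xi\|_1\le\mu$, and consequently $\|\gamma\|_2\le\sigma$. So $x$ solves (4). The activation terms are monotone, and uniqueness follows from Gronwall's inequality. □

From now on, $\{Ax=b\}$ is identified isometrically with $\mathbb R^d$, where $d=n-m$. The operators $\nabla$ and $\Delta$ act in this space, and $\Omega$ is the interior of $\mathcal S$ in it. We choose the unit of time so that $\epsilon=1$. The *transition map* $\Phi_t:\mathcal S\to\mathcal S$ sends $x(0)$ to $x(t)$. For a $T$-periodic objective, $\Phi_T$ is the *period map*.

**Definition 1.** Let $U\subset\Omega$ be open and convex. A smooth embedding $\Psi:U\to\Omega$ is *attainable* for a class of objectives if, on each compact subset of $U$, it is a uniform limit of transition maps of that class. It is *strongly attainable* if, in addition, all derivatives converge, the objectives are piecewise constant in time, and the trajectories from that subset stay in $\Omega$.

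**Remark 1.** Replacing $w(t,x)$ by $c\,w(ct,x)$ with $c>0$ only changes the speed of the trajectories. Hence, for a class of numerators closed under positive scaling, one network with $\mu>0$ and $\sigma>\sqrt n\,\mu/\sqrt{\lambda_{\min}(AA^T)}$ produces all the transition maps.

## 4. Theoretical analysis

### 4.1. Volume contraction

We first deal with trajectories that reach the bounds.

**Lemma 5.** *The map $\Phi_t$ is Lipschitz. If $B\subset\mathcal S$ is a convex body and $y\in\Phi_t(B)\setminus\Phi_t(\partial B)$, then $\deg(\Phi_t,\operatorname{int}B,y)=1$. In particular, $y$ is an interior point of $\Phi_t(B)$.*

**Proof.** The first claim follows from the monotonicity of $N_{\mathcal S}$. Extend $-\nabla f$ from $\mathcal S$ to a field $X$ on $\mathbb R^d$ with bound $M$ and Lipschitz constant $L$. Let $h_k$ be the time-$t$ map of

$$\dot x_k=X(t,x_k)-k(x_k-\Pi_{\mathcal S}x_k),$$

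where $\Pi$ denotes projection. Starting in $\mathcal S$, we have $\operatorname{dist}(x_k,\mathcal S)\le M/k$. The normal term in (5) has norm at most $M$, so

$$\tfrac12\tfrac d{dt}\|x_k-x\|_2^2\le L\|x_k-x\|_2^2+M^2/k.$$

Hence $h_k\to\Phi_t$ uniformly on $\mathcal S$.

Write $y=\Phi_t(x_0)$ with $x_0\in\operatorname{int}B$. Each $h_k$ is a homeomorphism isotopic to the identity, so $\deg(h_k,\operatorname{int}B,h_k(x_0))=1$. Both remaining claims follow because the degree is locally constant in the map and the point. □

**Theorem 1.** *Let $E\subset\mathcal S$ be compact and $\kappa\ge0$. If $q\Delta w-w\Delta q\ge\kappa q^2$ along the trajectories from $E$ during $[0,T]$, then*

$$\operatorname{vol}_q(\Phi_T(E))\le e^{-\kappa T}\operatorname{vol}_q(E).$$

*The hypothesis holds with $\kappa=0$ if $w$ is convex in $x$ and $q$ is affine. It also holds with $\kappa=0$ if $w$ and $q$ are convex and $w\le0$ along these trajectories.*

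**Proof.** Suppose that $\Phi_t(x)\in\partial\mathcal S$ for some $t\le T$. Lemma 5 with $B=\mathcal S$ gives $\Phi_t(x)\in\Phi_t(\partial\mathcal S)$. By uniqueness, $\Phi_T(x)\in\Phi_T(\partial\mathcal S)$, which is a Lipschitz image of a null set.

The other initial points form an open set on which $\Phi_T$ is the flow of $-\nabla f$. At those belonging to $E$, (1) and (2) give $J_q\Phi_T\le e^{-\kappa T}$. A change of variables completes the proof. □

### 4.2. Affine numerators

In this subsection and the next, $d\ge2$ and $q$ is affine and nonconstant on $\mathcal S$. Choose orthonormal affine coordinates $y$ in which $q$ is a positive multiple of $y_1$, and put

$$z_1=y_1^3/3,\qquad z_j=y_j\quad(j\ge2). \tag{6}$$

In the coordinates $z$, the measure $\operatorname{vol}_q$ is a multiple of Lebesgue measure and $\operatorname{div}_q$ is the ordinary divergence.

**Lemma 6.** *The closed Lie algebra $\mathfrak g$ generated by the fields $\nabla(\ell/q)$, with $\ell$ affine, consists of all solenoidal fields on $\Omega$.*

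**Proof.** The generators are solenoidal by (2). With $\partial_j=\partial/\partial z_j$, they include

$$-\nabla\frac1{y_1}=\partial_1,\qquad -\nabla\frac{y_j}{y_1}=z_j\partial_1-(3z_1)^{-1/3}\partial_j\quad(j\ge2).$$

Repeated brackets with $\partial_1$ give $z_1^{-1/3-k}\partial_j$ for all $k\ge1$. These coefficients span $z_1^{-4/3}$ times the polynomials in $1/z_1$, a dense subspace of $C^\infty(0,\infty)$. Therefore $\varphi(z_1)\partial_j\in\mathfrak g$ for every smooth $\varphi$ and $j\ge2$. Subtraction then gives $z_j\partial_1\in\mathfrak g$.

The rest is the shear argument of Andersén (1990). The fields $z_1\partial_j$ and $z_j\partial_1$ generate $\mathfrak{sl}(d,\mathbb R)$. Hence the homogeneous polynomial fields of degree $k$ in $\mathfrak g$ form a finite-dimensional space invariant under $SL(d,\mathbb R)$. This space contains $z_1^k\partial_2$, and so it contains every field $(\beta^Tz)^ke$ with $\beta^Te=0$. In particular, it contains $H_{ij}((\beta^Tz)^{k+1})$.

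Powers of linear forms span the polynomials, which are dense in the smooth functions. Thus $H_{ij}(P)\in\mathfrak g$ for every smooth $P$. By the Poincaré lemma, these fields span the solenoidal fields. □

### 4.3. Convex numerators

A convex function on $\mathbb R^d$, $d\ge2$, cannot have a nonzero Laplacian supported in a small ball. The next lemma shows that the loss of volume can nevertheless be placed anywhere.

**Lemma 7.** *Let $\mathcal A=\{-\nabla(w/q):w\text{ smooth and convex}\}$. Then $\mathcal W(\mathcal A)$ contains every field $Y$ with $\operatorname{div}_qY\le0$.*

**Proof.** Work in the coordinates (6), and put $\mathcal D=\{-\operatorname{div}_qY:Y\in\mathcal W\}$. By Lemmas 3 and 6, $\mathcal W$ contains all solenoidal fields. Thus $Y\in\mathcal W$ if and only if $-\operatorname{div}_qY\in\mathcal D$, and $\mathcal D=\{h:-\mathcal Ih\in\mathcal W\}$ is a closed convex cone. It has two further properties.

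- (a) It contains $\varphi(z_1)$ for every nonnegative $\varphi\in C_c^\infty(0,\infty)$. To see this, apply (2) to a convex function of $y_1$.
- (b) It is invariant under $h\mapsto h\circ e^Z$ for compactly supported solenoidal $Z$, by Lemma 3(ii).

By the Hahn–Banach theorem, it suffices to show that a compactly supported distribution $\Lambda$ that is nonnegative on $\mathcal D$ is a nonnegative distribution.

By Lemma 1, every small translation agrees near $\operatorname{supp}\Lambda$ with a map $e^Z$ as in (b). Hence the convolution $\tau$ of $\Lambda$ with a narrow nonnegative mollifier is also nonnegative on $\mathcal D$. It is enough to prove that the smooth function $\tau$ is nonnegative.

Write $z=(s,\zeta)$ and fix $(s_0,\zeta_0)\in\Omega$. The slice $G=\{\zeta:(s_0,\zeta)\in\Omega\}$ is convex. Choose a relatively compact convex open set $G'\subset G$ containing $\zeta_0$ and the support of $\tau(s_0,\cdot)$. Choose a smooth function $\chi\ge0$ that is positive exactly on $G'$. Define

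$$V(\zeta)=\chi(\zeta)(\zeta_0-\zeta),\qquad Z=\big(-\vartheta(s)\operatorname{div}V(\zeta),\ \vartheta'(s)V(\zeta)\big),$$

where $\vartheta(s)=s-s_0$ near $s_0$ and $\vartheta$ is supported in a sufficiently short interval. The field $Z$ is solenoidal, has compact support in $\Omega$, and equals $(0,V)$ on the slice.

By (a), (b) and a change of variables,

$$\int\tau(e^{tZ}z)\,\varphi(z_1)\,dz\ge0.$$

Letting $\varphi$ tend to the Dirac mass at $s_0$ gives

$$\int_G\tau(s_0,e^{tV}\zeta)\,d\zeta\ge0.$$

Points outside $G'$ are fixed and contribute zero. Every point of $G'$ tends to $\zeta_0$ as $t\to\infty$. Dominated convergence now gives $|G'|\,\tau(s_0,\zeta_0)\ge0$. □

### 4.4. Characterization of the attainable maps

**Theorem 2.** *Let $d\ge2$, and let $q$ be affine, positive and nonconstant on $\mathcal S$. Let $U\subset\Omega$ be open and convex, and let $\Psi:U\to\Omega$ be a smooth embedding.*

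*(i) For convex numerators over the denominator $q$, attainability and strong attainability of $\Psi$ are both equivalent to*

$$0<\Big(\frac{q(\Psi(x))}{q(x)}\Big)^2\det D\Psi(x)\le1\qquad(x\in U). \tag{7}$$

*(ii) If $J_q\Psi\equiv1$, then $\Psi$ is strongly attainable with affine numerators.*

*(iii) Suppose that the denominator may switch between $q$ and a positive affine function $\tilde q$ not proportional to $q$ on $\mathcal S$. Then, for convex numerators, both kinds of attainability are equivalent to $\det D\Psi>0$.*

**Proof.** We begin with necessity. Let transition maps $\Phi^{(k)}$ converge to $\Psi$ uniformly on a closed ball $B\subset U$, and let $C\subset\Psi(\operatorname{int}B)$ be nonempty and compact. For large $k$, the set $C$ misses $\Phi^{(k)}(\partial B)$, and the degree of $\Phi^{(k)}$ at each point of $C$ equals $\operatorname{sign}\det D\Psi$. Hence $C\subset\Phi^{(k)}(B)$. The sign is positive by Lemma 5, whose proof does not use the form of $f$.

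In case (i), Theorem 1 also gives $\operatorname{vol}_q(C)\le\operatorname{vol}_q(B)$. Exhausting $\Psi(\operatorname{int}B)$ by such sets $C$, and then shrinking $B$, proves (7).

For sufficiency, let $V$ be a convex open set with compact closure in $U$. Choose $\chi_t$ from Lemma 2(i) with $\chi_1=\Psi$ on $V$, and put

$$\theta_t=\mathcal M[1-t+tJ_q\chi_1],\qquad \psi_t=\chi_t\circ\mathcal M[J_q\chi_t]^{-1}.$$

Both isotopies start at the identity, and $\chi_1=\psi_1\circ\theta_1$.

Since $J_q\psi_t\equiv1$, the generator of $\psi_t$ is solenoidal. By Lemmas 3 and 6, $\psi_1$ is strongly attainable with affine numerators.

By (1), the generator $Y_t$ of $\theta_t$ satisfies

$$(\operatorname{div}_qY_t)\circ\theta_t=\frac{J_q\Psi-1}{1-t+tJ_q\Psi}\qquad\text{on }V.$$

Under (7), this is nonpositive. Lemmas 1, 7 and 3(iii) show that $\theta_1|_V$ is strongly attainable, which proves (i). In case (ii), the right side vanishes, and Lemma 6 replaces Lemma 7.

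For (iii), put $\varrho=q/\tilde q$. The field $\nabla\varrho$ is admissible, with numerator $-q$. It has no zeros, because $q$ and $\tilde q$ are not proportional. Since $\operatorname{div}_{\tilde q}\nabla\varrho=0$,

$$\operatorname{div}_q\nabla\varrho=2\|\nabla\varrho\|_2^2/\varrho>0.$$

Every compactly supported field $Y$ therefore satisfies $\operatorname{div}_q(Y-M\nabla\varrho)\le0$ for large $M$. By Lemma 7, $Y$ belongs to the cone $\mathcal W$ of the enlarged class. Now apply Lemma 3(iii) to $\chi_t$. □

**Remark 2.** If $q$ is constant and $w$ is convex, every transition map is nonexpansive. An arbitrarily small slope in $q$ removes this restriction on distances and leaves only (7).

### 4.5. Periodic inputs

We now vary only the affine part of the numerator. By a *hyperbolic strange attractor* we mean a hyperbolic attractor with positive topological entropy. Horseshoes, hyperbolic sinks and hyperbolic attractors persist under $C^1$-small perturbations (Katok & Hasselblatt, 1995).

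**Theorem 3.** *Let $q$ be affine, positive and nonconstant on $\mathcal S$. Fix a smooth convex function $w_0$ with $\Delta w_0>0$ on $\mathcal S$, and consider $f=(w_0+\ell_t)/q$ with $\ell_t$ affine.*

*(i) If $d=1$, any two trajectories in $\mathcal S$ approach each other exponentially, for every input $\ell_t$.*

*(ii) If $d\ge2$, then for each $N$ some periodic piecewise constant input gives at least $N$ asymptotically stable periodic solutions in $\Omega$.*

*(iii) For some periodic piecewise constant input, the period map has a horseshoe in $\Omega$ if $d=2$, and a hyperbolic strange attractor in $\Omega$ if $d\ge3$.*

**Proof.** For (i), apply Theorem 1 to the interval $E=\mathcal S$ with $\kappa=\min_{\mathcal S}\Delta w_0/q$.

Let $d\ge2$ and $\mathcal A=\{-\nabla((w_0+\ell)/q):\ell\text{ affine}\}$. Since $(w_0+k\ell)/k\to\ell$, the cone $\mathcal W(\mathcal A)$ contains every field $\nabla(\ell/q)$, and hence every solenoidal field. It also contains $Y=-\nabla(w_0/q)$, for which $h=-\operatorname{div}_qY>0$.

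In the coordinates $(s,\zeta)$, take a cylinder $O=(s_0-\delta,s_0+\delta)\times B$ with closure in $\Omega$, where $B$ is an open ball. Let $V_t$, $0\le t\le1$, be a smooth compactly supported field on $B$ with time-one map $g$. Choose $M>0$ with $Mh+\operatorname{div}V_t\ge1$ on $O$, and define

$$Z_t(s,\zeta)=\Big(-\int_{s_0}^s\big(Mh(s',\zeta)+\operatorname{div}V_t(\zeta)\big)ds',\ V_t(\zeta)\Big).$$

The cylinder is forward invariant, and $Z_t-MY$ is solenoidal on it. By Lemmas 1 and 3, the time-one map $F$ of $Z_t$ belongs to $\mathcal R(\mathcal A)$.

The map $F$ acts as $g$ on $\zeta$ and contracts $s-s_0$ by a factor of at most $e^{-1}$. Its derivative is block diagonal on $\{s=s_0\}$. Thus each hyperbolic attractor of $g$ gives one of $F$.

For (ii), choose $g$ with $N$ hyperbolic sinks. For (iii) with $d\ge3$, take an orientation-preserving planar map with the attractor of Plykin (1974), and form its product with a linear contraction in the remaining variables. After rescaling, Lemma 2(i) realizes this product near its attractor as a map $g$.

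For $d=2$, instead let $F$ be a rescaled copy, in the coordinates (6), of an area- and orientation-preserving Hénon map with a horseshoe (Devaney & Nitecki, 1979). The proof of Theorem 2(ii) uses only solenoidal fields, so $F\in\mathcal R(\mathcal A)$.

In each case, choose a composition of flows from $\mathcal A$ that is sufficiently $C^1$-close to $F$ near the invariant set, and repeat its input periodically. □

### 4.6. Steering along a path

The following formula holds for any smooth positive denominator. Put $p=\nabla q/q$.

**Lemma 8.** *Let $\gamma$ be a piecewise $C^1$ path in $\mathcal S$, let $\alpha\ge0$, and set*

$$w(t,x)=-\alpha q(\gamma)-\big(q(\gamma)\dot\gamma+\alpha\nabla q(\gamma)\big)^T(x-\gamma). \tag{8}$$

*Then $\gamma$ solves $\dot x=-\nabla f$, and the variational equation along it is*

$$\dot\xi=-\big(p\dot\gamma^T+\dot\gamma p^T+\alpha\nabla^2q/q\big)\xi. \tag{9}$$

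**Proof.** At $x=\gamma(t)$, we have $f=-\alpha$ and $\nabla f=-\dot\gamma$. Differentiating the affine function $qf$ twice gives

$$\nabla^2f=-p\nabla f^T-\nabla f\,p^T-f\nabla^2q/q,$$

which yields (9). □

## 5. Illustrative examples

**Example 1.** Let $\mathcal S=[1/2,3]\times[-1,3]$, $q=x_1$ and $h=2\ln3$. Let $\gamma$ run periodically through the rectangle with successive vertices $(1,0)$, $(2,0)$, $(2,h)$ and $(1,h)$. Use the input (8) with $\alpha=0$, so that each frozen problem is linear-fractional.

With $K=\begin{pmatrix}0&1\\1&0\end{pmatrix}$, integration of (9) along the four sides gives

$$D\Phi_T(1,0)=e^{hK}\operatorname{diag}(4,1)\,e^{-hK/2}\operatorname{diag}(1/4,1).$$

The determinant is one, and the trace is

$$2\cosh h\cosh\frac h2-\frac{17}4\sinh h\sinh\frac h2=\frac{410-680}{27}=-10.$$

The multipliers are $-5\pm2\sqrt6$. A small error in the unstable direction is thus amplified almost tenfold per period.

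**Example 2.** In Example 2 of Liu et al. (2012), the numerator is $x^TQx+a^Tx+a_0$ with a positive definite $4\times4$ matrix $Q$. The denominator is $2x_1+x_2+x_3+4$. Keep $Q$ and the denominator, and let only $a$ and $a_0$ vary periodically.

In the version with bounds alone, $d=4$, and Theorem 3 gives an input with a hyperbolic strange attractor. In the version with two equalities, $d=2$, and the denominator varies along the feasible direction $(1,1,0,0)^T$. Theorem 3 then gives a horseshoe. Both versions admit arbitrarily many stable periodic responses.

## 6. Dynamic portfolio optimization

### 6.1. Portfolio model

The probability criterion used by Liu et al. (2012) leads to

$$f(t,x)=\frac{r-a(t)^Tx}{\sqrt{x^TQx}},\qquad \mathcal S=\Big\{x:\sum_ix_i=1,\ 0\le x\le1\Big\}. \tag{10}$$

Here $Q$ is a fixed positive definite covariance matrix, $a(t)$ is the vector of expected returns, and $r$ is the target. Thus $d=n-1$, and every affine numerator on $\mathcal S$ has the form $r-a^Tx$.

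The objective is pseudoconvex where $a^Tx>r$, and the convergence theorem of Liu et al. (2012) for this model starts in that region. We therefore consider trajectories that satisfy, for some $\eta>0$,

$$a(t)^Tx(t)\ge r+\eta. \tag{11}$$

By Remark 1, all returns constructed below can be taken arbitrarily close to $r$. In particular, they can be taken positive when $r>0$.

### 6.2. Theoretical results

**Theorem 4.** *If $n=2$, any two trajectories satisfying (11) for all $t\ge0$ approach each other exponentially.*

**Proof.** Let $E$ be the interval between the initial states. By uniqueness and continuity, $\Phi_t(E)$ is the interval between the current states, so $w\le-\eta$ on it. Also, $\Delta w=0$ and $\Delta q>0$. Theorem 1 applies with $\kappa=\eta\min_{\mathcal S}\Delta q/q^2$. □

For a path $\gamma$, let $L_\gamma$ be the solution operator of (9) with $\alpha=0$.

**Lemma 9.** *Let $n\ge3$ and $y^0\in\Omega$. Every matrix in $SL(d,\mathbb R)$ equals $L_\gamma$ for a piecewise $C^1$ loop in $\Omega$ based at $y^0$.*

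**Proof.** The operator $L_\gamma$ is parallel transport for the connection with matrices $\Gamma_i=pe_i^T+e_ip^T$. This connection is real analytic on the whole hyperplane $\sum_ix_i=1$. We use two facts from Kobayashi and Nomizu (1963, Chapter II, Sections 8 and 10):

- The holonomy algebra contains all curvature matrices transported to the base point.
- For an analytic connection, the restricted holonomy group is unchanged by restriction to a connected open neighborhood of the base point.

Changing the base point conjugates the group. It therefore suffices to obtain $\mathfrak{sl}(d,\mathbb R)$ at one point of the hyperplane.

Choose orthonormal coordinates centered at the minimizer of $q$ on the hyperplane, in which $q^2$ is a multiple of $G=1+\sum_k\lambda_ky_k^2$ with $\lambda_k>0$. Then $p_k=\lambda_ky_k/G$. Let $i\ne j$ and $E_{ij}=e_ie_j^T$. On the $i$th axis,

$$\partial_ip=(\lambda_i/G-2p_i^2)e_i,\qquad \partial_jp=(\lambda_j/G)e_j,\qquad [\Gamma_i,\Gamma_j]=2p_i^2(E_{ij}-E_{ji}).$$

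The curvature there is

$$F_{ij}=\partial_i\Gamma_j-\partial_j\Gamma_i+[\Gamma_i,\Gamma_j]=\frac{\lambda_i-\lambda_j}GE_{ij}+\Big(\frac{\lambda_i-\lambda_j}G-4p_i^2\Big)E_{ji}.$$

Transport from the origin along this axis is $L=I+(G^{-1}-1)E_{ii}$. Using $p_i^2=\lambda_i(G-1)/G^2$, we obtain

$$L^{-1}F_{ij}L=(\lambda_i-\lambda_j)E_{ij}+\Big(\frac{4\lambda_i}{G^3}-\frac{3\lambda_i+\lambda_j}{G^2}\Big)E_{ji}.$$

The first coefficient is constant along the axis, and the second is not. Subtracting two values shows that $E_{ji}$ belongs to the holonomy algebra. These matrices generate $\mathfrak{sl}(d,\mathbb R)$. □

**Theorem 5.** *Let $n\ge3$, and let $Q$ be any positive definite matrix. There are disjoint boxes $B_+,B_-\subset\Omega$ with nonempty interiors and a piecewise continuous $T$-periodic input $a(t)$ with the following properties.*

*(i) For one $\eta>0$, all trajectories from $B_+\cup B_-$ satisfy (11) during the first period.*

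*(ii) For every sequence of signs $(s_k)_{k\ge0}$, some trajectory satisfies $x(kT)\in B_{s_k}$ for all $k$. It therefore satisfies (11) at all times.*

*The statement also holds with (ii) replaced by $\Phi_T(B_\pm)\subset B_\pm$.*

**Proof.** Take a point $y^1$ in the relative interior of a facet, with inward unit normal $\nu$, and a point $y^0=y^1+\delta\nu\in\Omega$.

Call a continuous map $P:\mathbb R^d\to\mathbb R^d$ *locally realizable* if the following holds for all $C,\varepsilon>0$ and all sufficiently small $\rho>0$. Some input takes every point $y^0+\rho z$ with $\|z\|_2\le C$ to within $\varepsilon\rho$ of $y^0+\rho P(z)$, and keeps $w$ below a negative constant along these trajectories. Such maps are closed under composition. We construct three kinds.

*Linear maps.* Use (8) with $0<\alpha\le1$. The unconstrained solution from $\gamma(0)+\rho z$ is

$$\gamma(t)+\rho L^\alpha(t)z+O(\rho^2), \tag{12}$$

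where $L^\alpha$ is the solution operator of (9). Along this solution, $w=-\alpha q(\gamma)+O(\rho)$. As $\alpha\to0$, the final value of $L^\alpha$ tends to $L_\gamma$. For a loop in $\Omega$ and small $\rho$, no bound is reached. Choosing first $\alpha$ and then $\rho$ small, Lemma 9 shows that every matrix in $SL(d,\mathbb R)$ is locally realizable.

*Translations.* Let $y\in\{y^0,y^1\}$ and $e\in\mathbb R^d$. Apply, for time $\rho$, the constant input with $f(y)=-1$ and $\nabla f(y)=-e$. Then $w=-q(y)+O(\rho)$ along the trajectories. In the variable $z=(x-y)/\rho$ and the time $t/\rho$, inclusion (5) becomes

$$\dot z\in e+O(\rho)-N_H(z).$$

Here $H=\mathbb R^d$ for $y=y^0$, and $H=\{z:\nu^Tz\ge0\}$ for $y=y^1$. By monotonicity of $N_H$, the resulting map is

$$z\mapsto\Pi_H(z+e)+O(\rho). \tag{13}$$

Taking $y=y^0$ gives all translations.

*Projections.* Now let $H=\{z:\nu^Tz\ge0\}$, and let $L$ be the transport along the segment from $y^0$ to $y^1$. Let $C_1\ge1$ bound the operators $L^\alpha$, $0\le\alpha\le1$, on all subsegments traversed at unit speed in either direction. Put $M=2C_1^2C+1$. Perform the following steps.

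1. Steer along the segment from $y^0$ to $y^1+M\rho\nu$.
2. Apply (13) at $y^1$ with $e=-M\nu$, and then with $e=M\nu$.
3. Steer back to $y^0$.

By (12) and the choice of $M$, the trajectories stay in $\Omega$ during steps 1 and 3 when $\rho$ is small. Up to errors that are arbitrarily small relative to $\rho$, the states after the three steps are

$$y^1+\rho(M\nu+Lz),\qquad y^1+\rho(M\nu+\Pi_HLz),\qquad y^0+\rho L^{-1}\Pi_HLz.$$

The matrix $L$ is a positive multiple of an element of $SL(d,\mathbb R)$, and $\Pi_H$ is positively homogeneous. Hence $\Pi_H$ is locally realizable.

Conjugating by rotations and shears, we can now replace any $z_j$ by $\max(z_j,0)$ or $\min(z_j,0)$, and therefore by $0$. We can also replace $z_2$ by $\max(z_2,\pm z_1)$. These operations build a tent map, as is familiar for rectifier networks. Set $z_2,\dots,z_d$ to zero, and use two maxima to make $z_2=|z_1|$. Apply $(z_1,z_2)\mapsto(8-4z_2,z_1/4)$, and set $z_2$ to zero again. The result is

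$$P(z)=(8-4|z_1|,0,\dots,0).$$

Let $B_\pm$ be given, in the coordinates $z=(x-y^0)/\rho$, by $1\le\pm z_1\le3$ and $|z_j|\le1$ for $j\ge2$. Realize $P$ on both boxes with $\varepsilon=1/2$, and repeat the input periodically. This gives (i).

For (ii), we use the crossing argument for topological horseshoes (Kennedy & Yorke, 2001). Consider a path in either box joining its two faces perpendicular to the first axis. Its image joins $\{z_1>3\}$ to $\{z_1<-3\}$, with all other coordinates in $[-1,1]$. The image therefore contains a path of the same kind in each box. By induction, every finite sign sequence is followed by a nonempty compact set of initial states. Intersecting these nested sets proves (ii).

For the last statement, use instead

$$P(z)=\big(\max(-2,\min(2,2z_1)),0,\dots,0\big).$$

This is a composition of $\operatorname{diag}(2,1/2,1,\dots,1)$ with translations and half-space projections. It sends each box to its center. □

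In Theorem 5, the boxes may be small, a bound is active at some times, and individual securities may fall below the target. For covariance matrices close to a one-factor model, the last two features can be avoided.

**Theorem 6.** *Let $n\ge3$ and $Q=\beta\beta^T+\delta D$, where $D$ is positive definite and the entries of $\beta$ are positive and not all equal. Given $N$, for all sufficiently small $\delta>0$, conclusions (ii) and (iii) of Theorem 3 hold for (10), with $d=n-1$ and with inputs satisfying $a_i(t)>r$ for all $i$ and $t$.*

**Proof.** Put $q_0=\beta^Tx$ and $w_0=x^TDx/q_0$. The second derivative of $w_0$ in a direction $e$ is $2\tilde e^TD\tilde e/q_0$, where $\tilde e=e-(\beta^Te/q_0)x$. This is positive for nonzero $e$ tangent to the simplex. Thus Theorem 3 applies to $w_0$ and $q_0$.

Each input it provides uses finitely many affine functions $\ell$. On the simplex, write each as a linear form with coefficients $\ell_i$, and set

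$$a_i=r+2\beta_i/\delta-\ell_i.$$

For small $\delta$, all these numbers exceed $r$. The objective (10) becomes

$$\Big(\frac\ell{q_0}-\frac2\delta\Big)\Big(1+\delta\frac{w_0}{q_0}\Big)^{-1/2}=-\frac2\delta+\frac{w_0+\ell}{q_0}+O(\delta),$$

with the same error bound for derivatives of each fixed order. The constant does not affect the network. The period maps therefore converge in $C^1$ near the hyperbolic invariant sets, which persist. □

**Remark 3.** In Theorem 6, every frozen objective is pseudoconvex on the entire simplex. In Theorems 3 and 6, the input can also be taken to be a trigonometric polynomial. Indeed, Fejér means converge in $L^1$ and preserve lower bounds, and the interior flow depends continuously in $C^1$ on the input in $L^1$.

## 7. Conclusions

For convex numerators over a fixed nonconstant affine denominator, in dimension at least two, the smooth embeddings attainable by the network are exactly those that preserve orientation and do not increase the volume $q^2dx$. In dimension one, strict volume contraction forces the network to forget its initial state. In higher dimensions, it is compatible with multistability and chaos. In the portfolio model, among trajectories that stay uniformly above the target, the change occurs between two and three securities for every positive definite covariance matrix.

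The inputs are constructed for a given time constant $\epsilon$, and no bound on their periods is obtained. Nothing is claimed about the limit $\epsilon\to0$ for a fixed input. We have not characterized the attainable maps for nonaffine denominators, nor decided which covariance matrices permit chaos when every security stays above the target.

## References

Abdelgalil, M., & Georgiou, T. T. (2026). The holonomy of optimal mass transport: The smooth case. arXiv:2608.15585.

Agrachev, A., & Kazandjian, B. (2026). Approximate controllability on the group of volume-preserving diffeomorphisms. arXiv:2601.16939.

Agrachev, A., & Sarychev, A. (2022). Control on the manifolds of mappings with a view to the deep learning. *Journal of Dynamical and Control Systems*, 28, 989–1008.

Andersén, E. (1990). Volume-preserving automorphisms of $\mathbb C^n$. *Complex Variables*, 14, 223–235.

Bian, W., Ma, L., Qin, S., & Xue, X. (2018). Neural network for nonsmooth pseudoconvex optimization with general convex constraints. *Neural Networks*, 101, 1–14.

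Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.

Davydov, A., Centorrino, V., Gokhale, A., Russo, G., & Bullo, F. (2023). Time-varying convex optimization: A contraction and equilibrium tracking approach. arXiv:2305.15595.

Devaney, R., & Nitecki, Z. (1979). Shift automorphisms in the Hénon mapping. *Communications in Mathematical Physics*, 67, 137–146.

Fattahi, S., Josz, C., Ding, Y., Mohammadi, R., Lavaei, J., & Sojoudi, S. (2023). On the absence of spurious local trajectories in time-varying nonconvex optimization. *IEEE Transactions on Automatic Control*, 68, 80–95.

Hirsch, M. W. (1976). *Differential topology*. Springer.

Hu, X., & Wang, J. (2006). Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network. *IEEE Transactions on Neural Networks*, 17, 1487–1499.

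Jurdjevic, V. (1997). *Geometric control theory*. Cambridge University Press.

Katok, A., & Hasselblatt, B. (1995). *Introduction to the modern theory of dynamical systems*. Cambridge University Press.

Kazandjian, B., Mohsen, O., & Pozzoli, E. (2026). The Lie algebra generated by gradient vector fields. arXiv:2607.26890.

Kennedy, J., & Yorke, J. A. (2001). Topological horseshoes. *Transactions of the American Mathematical Society*, 353, 2513–2530.

Kobayashi, S., & Nomizu, K. (1963). *Foundations of differential geometry, Vol. I*. Interscience.

Liu, Q., Guo, Z., & Wang, J. (2012). A one-layer recurrent neural network for constrained pseudoconvex optimization and its application for dynamic portfolio optimization. *Neural Networks*, 26, 99–109.

Moser, J. (1965). On the volume elements on a manifold. *Transactions of the American Mathematical Society*, 120, 286–294.

Plykin, R. V. (1974). Sources and sinks of A-diffeomorphisms of surfaces. *Mathematics of the USSR-Sbornik*, 23, 233–253.
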